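# The Exact Price of Pooling in Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that cannot set prices can still choose which buyer and seller types see each other. The simplest policy partitions the types into pools, each of which clears at its own price. We ask how much of the throughput and welfare of an arbitrary visibility graph pools can preserve *at the same time*. We answer this exactly in the model of Banerjee, Gollapudi, Kollias and Munagala, for atomless distributions with finite means. A lottery over partitions can always preserve, in expectation, a fraction $\tau$ of the throughput and a fraction $\omega$ of the welfare if and only if

$$\tau\le 4\sqrt2-5\approx0.657,\qquad \omega\le \tfrac12,\qquad \tau+\omega\le1 .$$

A lottery over two partitions suffices. For throughput alone no lottery is needed, so the worst-case loss, previously known to lie between $3/2$ and $2$, is exactly $(5+4\sqrt2)/7$. When the types on each side share a log-concave density, we obtain a deterministic $1.523$ approximation for both objectives that does not need to know the densities.

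**Keywords:** two-sided markets, visibility graphs, market segmentation, star packings

## 1. INTRODUCTION

Many marketplaces leave prices to their users and control only search. Banerjee, Gollapudi, Kollias and Munagala [3] model such a platform as choosing a *visibility graph* between buyer types and seller types, after which prices clear the market. Their algorithms return visibility graphs of a special form: disjoint *pools*, inside which all buyers see all sellers.

Pools are easy to operate, since each is an ordinary market that is unaffected by the others. However, they cannot reproduce trade that runs along a chain of overlapping neighborhoods. The platform must break such chains, and its interests may differ from those of its users when it decides where. A fixed commission rewards the number of trades, whereas most of the users' surplus may come from a few of them. This leads to our question:

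*What does it cost to insist on pools, and can the cost in throughput and the cost in welfare be kept small together?*

### 1.1 Our Model and Results

**Types and visibility:** Each type is a continuum of agents with a known demand or supply curve. The underlying distributions are atomless and have finite means. An interaction graph lists the compatible pairs of types, and the platform may display any subgraph of it. Section 3 gives the details.

**Guarantees:** A *pooling* is a partition of the types into pools. We compare lotteries over poolings with an arbitrary equilibrium of an arbitrary visibility graph. Since throughput and welfare are rates, a lottery can also be read as using each pooling for a fraction of the time.

**Summary of our Results.** Let $\alpha=4\sqrt2-5$.

- (Sections 4.3 and 5) The pairs of throughput and welfare fractions that lotteries can guarantee are exactly those with $\tau\le\alpha$, $\omega\le1/2$ and $\tau+\omega\le1$. Above $\tau=1/2$, the two guarantees therefore trade one for one. The optimal throughput guarantee still leaves a $1-\alpha\approx0.343$ fraction of the welfare.
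- (Section 4.3) Given the equilibrium, a lottery over two poolings that comes within a factor $1-\epsilon$ of any such pair can be found in time polynomial in the input size and $1/\epsilon$.
- (Section 4.4) If the types on each side share a distribution, the conflict disappears: one pooling preserves an $\alpha$ fraction of both objectives. If the two densities are also log-concave, we get a $1.523$ approximation for both objectives from the graph and the arrival rates alone. The factor obtained in [3] for this case is $3.164$.

All our positive results rest on one rounding theorem (Theorem 4.5). Every flow on a forest can be rounded to random disjoint stars that, in expectation, carry an $\alpha$ fraction of the total flow and a $1-\alpha$ fraction of the flow on *every* edge. Its proof passes dual payments from smaller types to larger ones. This accounts for capacity that is freed when one edge is cut and then reused on another.

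### 1.2 Related Work

The closest work is [3]. Its Lemma 4.4 and Section 4.4 show that star-shaped pools preserve half of either objective. Tossing a coin between the two poolings in that argument gives the point $(1/2,1/2)$ of our region. Its Figure 3 shows that the throughput fraction cannot exceed $2/3$, and our example in Section 5.1 generalizes that one. To our knowledge, neither the exact throughput constant nor the joint region has been determined before.

Other work on platform control considers commissions and subscriptions [4], the tension between segmentation and thickness [1], and revenue from adding links to an existing trading network [6].

The reduction to forests follows [3], and goes back to rounding for scheduling [12] and budgeted allocation [5]. In budgeted allocation the centers of the stars lie on a prescribed side and bids are truncated at the budgets. Its assignment LP has gap $3/4$ [5], and its configuration LP has gap no better than $2\sqrt2-2$ [11]. Our centers may lie on either side, and our benchmark flow is not truncated. Splitting a tree by the parity of depth is also standard for spanning star forests [14], and Section 5.2 uses the subdivided star, a familiar bad case for that method.

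We use two further classical tools: the duality for packing subtrees of a tree [7], and the decomposition of a network by ratios of demand to supply [8, 13]. We prove the forms that we need.

## 2. MOTIVATING OUR PROBLEM

Five types already show the conflict. Two seller types each have mass $1+\eta$ and costs near zero, where $\eta$ is small. A flexible buyer type has mass $2$ and values near $1$, and is compatible with both. Each seller type also has a specialized buyer type that is compatible with it alone, with mass $\eta$ and values near $1/\eta^2$. With full visibility, everybody trades.

If the flexible buyers are pooled with both seller types, then neither specialized type can join the pool. Almost all the throughput survives, and almost all the welfare is lost. In every other pooling, about half of the throughput or more is lost.

Thus a single pooling cannot guarantee both a throughput fraction above $1/2$ and a positive welfare fraction. A lottery can, and the rest of the paper determines how well it can do.

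## 3. PROBLEM FORMULATION

The interaction graph $G$ is bipartite, with demand types $\mathcal D$ and supply types $\mathcal S$. At price $p$, type $i\in\mathcal D$ demands $q_i(p)=d_iH_i(p)$ and type $j\in\mathcal S$ supplies $q_j(p)=s_jF_j(p)$. Here $d_i,s_j>0$ are arrival rates, or *masses*. The function $H_i$ is the upper tail of the value distribution, and $F_j$ is the distribution function of the costs. Throughout, all distributions are atomless, lie on $[0,\infty)$ and have finite means. The surplus functions

$$U_i(p)=\int_p^\infty q_i(t)\,dt,\qquad U_j(p)=\int_0^p q_j(t)\,dt$$

are non-negative and convex. For any quantity indexed by nodes, we write $a(K)=\sum_{u\in K}a_u$.

### 3.1 Equilibrium and Objectives

A *visibility graph* is a subgraph of $G$. Its isolated types do not trade. An *equilibrium* gives each other type $v$ a price $p_v$, and each visible edge a flow $f_{ij}\ge0$, such that:

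1. The total flow at $v$ is $q_v(p_v)$.
2. On each visible edge from $i\in\mathcal D$ to $j\in\mathcal S$ we have $p_i\le p_j$, with equality if $f_{ij}>0$.

Its throughput is $\mathcal T(f)=\sum_e f_e$, and its welfare is $\mathcal W(f)=\sum_vU_v(p_v)$.

A *pool* $\mathcal P$ is a set of types that induces a complete bipartite subgraph of $G$. If it meets both sides, it clears at a price $p(\mathcal P)$ where total demand equals total supply, and

$$\mathcal T(\mathcal P)=\max_p\min\Big(\sum_{i\in\mathcal P\cap\mathcal D}q_i(p),\sum_{j\in\mathcal P\cap\mathcal S}q_j(p)\Big),\qquad \mathcal W(\mathcal P)=\sum_{v\in\mathcal P}U_v(p(\mathcal P)).$$

Otherwise both quantities are zero. The objectives of a pooling are the sums over its pools. Every pooling is itself a visibility graph.

**Definition 1.** *A pair $(\tau,\omega)\in[0,1]^2$ is* guaranteed *if, in every market and for every equilibrium $f$ of every visibility graph, some lottery over poolings has expected throughput at least $\tau\mathcal T(f)$ and expected welfare at least $\omega\mathcal W(f)$.*

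## 4. POOLING GUARANTEES

We fix the constants

$$\alpha=4\sqrt2-5\approx0.657,\qquad\beta=1-\alpha\approx0.343,\qquad\gamma=\alpha-\beta\approx0.314 .$$

THEOREM 4.1. *The pair $(\tau,\omega)$ is guaranteed if and only if $\tau\le\alpha$, $\omega\le1/2$ and $\tau+\omega\le1$. Lotteries over two poolings suffice. All three conditions are necessary even when $G$ is a forest and all distributions are uniform.*

In particular, the best guarantee for a single pooling is $\alpha$ for throughput alone and $1/2$ for welfare alone. We prove sufficiency in this section and necessity in Section 5.

### 4.1 From Equilibria to Stars

A *forest flow* is a forest without isolated nodes, with a number $f_e>0$ on each edge. We write $V$ for its node set. The *size* of a node is $b_v=\sum_{e\ni v}f_e$.

**Definition 2.** *A* star *consists of a set $P$, made up of a center and some of its neighbors, and a flow $x\ge0$ on the edges inside $P$ whose total at each $v\in P$ is at most $b_v$. A* star packing *is a collection of node-disjoint stars, which we identify with the sum of their flows.*

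A star may put more than $f_e$ on an edge $e$. This freedom is what allows a guarantee above $1/2$.

LEMMA 4.2. *For every equilibrium there are a forest flow $f$ in $G$ and weights $w_v\ge0$ such that:*

1. *The equilibrium has throughput $\sum_ef_e$ and welfare $\sum_{uv}(w_u+w_v)f_{uv}$.*
2. *Every star packing $x$ yields a pooling with throughput at least $\sum_ex_e$ and welfare at least $\sum_{uv}(w_u+w_v)x_{uv}$.*

PROOF. While the support of the equilibrium flow has a cycle, alternately raise and lower the flow around it until some edge vanishes. This preserves the node totals $b_v=q_v(p_v)$. Discard the nodes with $b_v=0$, which have no surplus, and put $w_v=U_v(p_v)/b_v$. This gives the first part.

Make each star a pool, and leave the other types alone. All nodes of a star have the same equilibrium price $p$. At that price, both demand and supply in the pool are at least the flow of the star, which proves the throughput bound.

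Let $p'$ be the clearing price of the pool, and let $x_v\le b_v$ be the flow of the star at $v$. By convexity,

$$U_v(p')\ \ge\ \frac{x_v}{b_v}U_v(p')\ \ge\ x_vw_v\pm x_v(p'-p),$$

with a plus sign for supply and a minus sign for demand. The signed terms cancel when we sum over the star. □

Given edge weights $c$, call a vector $\delta\ge0$ on the nodes a *cover* if $\delta(P)\ge c\cdot x$ for every star $(P,x)$.

LEMMA 4.3. *For every forest flow and all edge weights $c$, there are a star packing $x$ and a cover $\delta$ with $c\cdot x=\delta(V)$.*

PROOF. Root each tree, and call the highest node of a star its *top*. Working upwards, let $\delta_v$ be the maximum of $0$ and of $c\cdot x-\delta(P\setminus\{v\})$ over the stars $(P,x)$ with top $v$. This is a cover.

Now work downwards. Whenever $\delta_v>0$ and $v$ lies in no selected star, select a star that attains the maximum at $v$. An earlier selected star containing a descendant of $v$ would also contain $v$, so the selected stars are disjoint. Each satisfies $c\cdot x=\delta(P)$, and together they contain every node with $\delta_v>0$. □

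### 4.2 A Lower Bound on Covers

The following lemma is the core of the paper.

LEMMA 4.4. *Let $f$ be a forest flow, and let $c_e=1+r_e$ with $r_e\ge0$. Every cover satisfies*

$$\delta(V)\ge\sum_e(\alpha+\beta r_e)f_e .$$

PROOF. We use the numerical facts $\alpha\le2\beta$, $\ \beta/2\le\gamma\le\alpha/2$, $\ \beta+2\gamma\le1$ and $\beta\le4/9$. The exact value of $\alpha$ enters only through the identity

$$2t(t-\beta)-\big((\beta+2\gamma)t-\beta\big)=2\big(t-(\sqrt2-1)\big)^2\ \ge 0. \tag{1}$$

The proof has four parts: (i) a *payment scheme*, (ii) a *greedy bound* on the bill of a node, (iii) a proof that the node can *afford* this bill, and (iv) the *invariants* for the next step.

**Payment Scheme.**

Order the nodes by non-decreasing size. Let $y_v=\delta_v/b_v$, and let $\rho_v$ be the fraction of $b_v$ that flows to earlier neighbors. Each edge costs $(\alpha+\beta r_e)f_e$. Its earlier endpoint $u$ contributes $h_u$ per unit of flow, and its later endpoint pays the remainder. A node spreads whatever it has left over its edges to later neighbors. Formally, define in order

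$$\sigma_v=\delta_v-\sum_{u\text{ earlier neighbor of }v}(\alpha+\beta r_{uv}-h_u)f_{uv},\qquad h_v=\frac{\sigma_v}{(1-\rho_v)b_v}\quad\text{if }\rho_v<1 .$$

Summing over $v$ gives

$$\delta(V)-\sum_e(\alpha+\beta r_e)f_e=\sum_{v:\rho_v=1}\sigma_v.$$

It therefore suffices to show that $\sigma_v\ge0$ for all $v$. We prove this by induction along the order, together with two invariants for the nodes with $\rho_v<1$:

**(A)** There is a number $z_v$ with $0\le z_v\le\min(\rho_v,y_v,1/2)$ and $h_v(1-z_v)\ge\alpha y_v-\gamma z_v$.

**(B)** Either $h_v\ge\gamma+\beta y_v$, or $h_v\delta_{v'}\ge\beta c_{vv'}\delta_v$ for every later neighbor $v'$.

Fix $v$, and assume the claims for all earlier nodes. Scaling $f$ and $\delta$ together changes none of $y,\rho,h,z$. So we may assume $b_v=1$, and we write $y=y_v=\delta_v$ and $\rho=\rho_v$.

**Greedy Bound.**

Every earlier neighbor $u$ has $b_u\le1$. Abbreviate $r_u=r_{uv}$ and $c_u=c_{uv}$, and define

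$$g_u=\alpha+\beta r_u-h_u,\qquad e_u=z_ub_u,\qquad \phi_u=b_u-e_u,$$

$$n_u=b_u-\delta_u,\qquad R_u=r_ub_u,\qquad a_u=n_u+R_u=c_ub_u-\delta_u .$$

Thus $v$ pays $g_u$ per unit of flow on the edge $uv$, and $a_u$ is the net gain from serving $u$ fully in a star. The three upper bounds on $z_u$ give

$$f_{uv}\le\phi_u,\qquad e_u\le\delta_u\ \ (\text{equivalently } n_u\le\phi_u),\qquad \phi_u\ge b_u/2 .$$

Invariant (A) says that $h_u\phi_u\ge\alpha\delta_u-\gamma e_u$. Hence

$$g_u\phi_u\le\beta R_u+\alpha n_u-\beta e_u. \tag{2}$$

Using $R_u\ge0$, then $n_u\le\phi_u$, and then $e_u\le\delta_u$, we obtain three consequences:

$$g_u\phi_u\le\alpha a_u-\beta e_u,\qquad g_u\phi_u\le\beta a_u+\gamma\phi_u,\qquad g_u\phi_u\le\alpha\phi_u+\beta(a_u-b_u). \tag{3}$$

If $J$ is a set of earlier neighbors with $b(J)\le1$, a star centered at $v$ can serve all of $J$ fully. Since $\delta$ is a cover,

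$$a(J)\le y. \tag{4}$$

List the earlier neighbors with $g_u>0$ in non-increasing order of $g_u$. By (3), they all have $a_u>0$. Let $K$ be the longest prefix with $b(K)\le1$. If the list has a next node, call it $\ell$ and put $g=g_\ell$. Otherwise put $g=0$.

Let $\Psi$ be the continuous piecewise linear function on $[0,1]$ defined as follows. It starts at $\Psi(0)=0$. For each $u\in K$ in turn, it has slope $g_u$ on an interval of length $\phi_u$. On $[\phi(K),1]$ it has slope $g$.

This function is non-decreasing and concave. We have $f_{uv}\le\phi_u$ for all earlier neighbors, and $g_u\le g$ for those outside $K$. Therefore the bill $\sum_ug_uf_{uv}$ is at most $\Psi(\rho)$, and

$$\sigma_v\ge y-\Psi(\rho). \tag{5}$$

**Affording the Bill.**

We show that $\Psi(1)\le y$. By (5), this gives $\sigma_v\ge0$.

*Case 1: $g\le\beta$.* The first bound in (3) gives

$$\Psi(1)=\sum_{u\in K}g_u\phi_u+g\big(1-b(K)+e(K)\big)\le\alpha\, a(K)+g\,(1-b(K)).$$

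If $g=0$, we are done by (4). Otherwise, consider the star at $v$ that serves $K$ fully and sends $1-b(K)<b_\ell$ to $\ell$. It gives

$$y\ge a(K)+c_\ell(1-b(K))-\delta_\ell.$$

Since $c_\ell\ge1$ and $a(K)\le y$, it follows that

$$\Psi(1)\le\alpha\, a(K)+\beta\,(y-a(K))+g\delta_\ell/c_\ell\le\alpha y+g\delta_\ell/c_\ell .$$

It remains to show that $g\delta_\ell/c_\ell\le\beta y$. We apply (B) to $\ell$.

- Under the first alternative, $0<g\le\beta(c_\ell-y_\ell)$. Then $\delta_\ell/c_\ell\le b_\ell$, so $g\delta_\ell/c_\ell\le\beta a_\ell\le\beta y$ by (4).
- Under the second alternative, $\delta_\ell\le h_\ell y/(\beta c_\ell)$. Also $g+h_\ell=\alpha+\beta r_\ell\le2\beta c_\ell$, so $gh_\ell\le\beta^2c_\ell^2$. Again $g\delta_\ell/c_\ell\le\beta y$.

*Case 2: $g>\beta$.* Let $L=K\cup\{\ell\}$, and put

$$B=b(L)\in(1,2],\qquad k=1-\frac1B\le\frac12,\qquad\Phi=\phi(L)\ge \frac B2,\qquad X=\sum_{u\in L}(g_u-\beta)\phi_u>0 .$$

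Summing (2) gives $X\le\beta R(L)+\gamma\, n(L)-\beta\,\delta(L)$. The star at $v$ that sends $b_u/B$ to each $u\in L$ gives $y+\delta(L)\ge1+R(L)/B$. Together,

$$X\le\beta(y-1)+\beta kR(L)+\gamma\, n(L).$$

Applying (4) to $K$ and to $\{\ell\}$ yields $R(L)+n(L)\le2y$. In particular, $n(L)\le\min(2y,\Phi)$. Since $\gamma\ge\beta k$, we conclude that $X\le Z(y)$, where

$$Z(t)=\beta\big((1+2k)t-1\big)+(\gamma-\beta k)\min(2t,\Phi).$$

Replacing the minimum by $2t$ and using (1), we get

$$Z(t)\le(\beta+2\gamma)t-\beta\le2t(t-\beta). \tag{6}$$

The first inequality shows that $0<X\le y-\beta$.

By definition, $\Psi(1)=X+\beta\Phi+g(1-\Phi)$. If $\Phi\ge1$, this is at most $X+\beta\le y$.

Suppose that $\Phi<1$. Since $g$ is the smallest $g_u$ in $L$, we have $g\le\beta+X/\Phi$, and so $\Psi(1)\le\beta+X/\Phi$. It suffices to show that $Z(y)\le\Phi(y-\beta)$.

For $y\le\Phi/2$, this follows from (6) and $y>\beta$. For $y>\Phi/2$, note that (6) gives $Z(t)\le\Phi(t-\beta)$ at $t=\Phi/2$. Beyond that point, the slope of $Z$ is

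$$\beta(1+2k)=\beta(3-2/B)\le B/2\le\Phi,$$

because $B/2+2\beta/B\ge2\sqrt\beta\ge3\beta$. The inequality therefore persists up to $t=y$. This completes Case 2.

**Restoring the Invariants.**

Suppose that $\rho<1$. Write $h=h_v\ge0$ and $\zeta=\min(\rho,\phi(K))<1$. We claim that

$$h(1-\zeta)\ge y-\Psi(\zeta).$$

If $\zeta=\rho$, this is (5). Otherwise $y-\Psi$ is affine on $[\zeta,1]$ and non-negative at $1$. Hence $y-\Psi(\rho)\ge\frac{1-\rho}{1-\zeta}(y-\Psi(\zeta))$, and the claim again follows from (5).

Let $J=\{u\in K:a_u>b_u\}$ and $\lambda=a(J)-b(J)\ge0$. We can write $\Psi(\zeta)=\sum_{u\in K}\theta_ug_u\phi_u$, where $\theta_u\in[0,1]$ and $\sum_{u\in K}\theta_u\phi_u=\zeta$. By (3) and (4), the value $\Psi(\zeta)$ is at most each of $\alpha y$, $\ \beta y+\gamma\zeta$ and $\alpha\zeta+\beta\lambda$. Therefore

$$h(1-\zeta)\ge\max\big(\beta y,\ \ \alpha y-\gamma\zeta,\ \ y-\alpha\zeta-\beta\lambda\big). \tag{7}$$

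*Invariant (A).* Put $z=\min(\zeta,y)$. Then $h(1-z)\ge\alpha y-\gamma z$, by the second term of (7) if $z=\zeta$ and by the first term if $z=y$. Equivalently,

$$(h-\gamma)(1-z)\ge\alpha y-\gamma. \tag{8}$$

If $z>1/2$, then $y>1/2$ and the right side is non-negative. So $h\ge\gamma$, and (8) remains true when $z$ is lowered to $1/2$. This proves (A).

*Invariant (B).* If $y\ge1$, then (8) gives $h-\gamma\ge\alpha y-\gamma\ge\beta y$, which is the first alternative. That alternative also holds if $y<1$ and $h\ge\alpha$.

So assume that $y<1$ and $h<\alpha$, and put $m=1-y+\lambda$. We first show that $hm\ge\beta y$. If $\zeta\ge y-\lambda$, then $hm\ge h(1-\zeta)\ge\beta y$. Otherwise, the third term of (7) gives

$$hm=h(1-\zeta)-h(y-\lambda-\zeta)\ge y-\alpha\zeta-\beta\lambda-\alpha(y-\lambda-\zeta)=\beta y+\gamma\lambda .$$

Now let $v'$ be a later neighbor, so that $b_{v'}\ge1$. Consider the star centered at $v$ that serves $J$ fully and sends $1-b(J)$ to $v'$. It gives

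$$\delta_{v'}\ge a(J)+c_{vv'}(1-b(J))-y=m+r_{vv'}(1-b(J))\ge c_{vv'}\,m,$$

where the last step uses $b(J)=a(J)-\lambda\le y-\lambda$. Hence $h\delta_{v'}\ge\beta c_{vv'}y$, which is the second alternative. The induction is complete. □

### 4.3 General Demand and Supply Curves

THEOREM 4.5. *Every forest flow $f$ has a random star packing $x$ with*

$$\mathbb E\Big[\sum_ex_e\Big]\ge\alpha\sum_ef_e\qquad\text{and}\qquad\mathbb E[x_e]\ge(1-\alpha)f_e\ \text{ for every edge }e .$$

PROOF. The vectors $(\sum_ex_e,(x_e)_e)$ of star packings form a compact set. Suppose that no point of its convex hull dominates $(\alpha\sum_ef_e,(\beta f_e)_e)$. By separation, there are multipliers $r_0,r_e\ge0$ with

$$\max_x\sum_e(r_0+r_e)x_e<\sum_e(\alpha r_0+\beta r_e)f_e .$$

The inequality is strict, so we may assume $r_0>0$ and then scale to $r_0=1$. Lemma 4.3 now produces a cover that contradicts Lemma 4.4. □

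PROOF OF SUFFICIENCY IN THEOREM 4.1. Lemma 4.2 and Theorem 4.5 guarantee the pair $(\alpha,1-\alpha)$.

For $(1/2,1/2)$ we argue as in [3]. Root the forest, choose a parity at random, and keep $f_e$ on the edges whose upper endpoint has depth of that parity. This is a star packing with $\mathbb E[x_e]=f_e/2$.

Every pair in the stated region is dominated by a mixture of these two pairs. Finally, the throughput and welfare of all lotteries in a given market form a polygon. Each of its points is dominated by a boundary point, which is a mixture of two poolings. □

THEOREM 4.6. *Suppose we are given the flows and surpluses of an equilibrium, a guaranteed pair $(\tau,\omega)$ and $\epsilon\in(0,1)$, all rational. In time polynomial in the input size and $1/\epsilon$, we can find a lottery over two poolings that achieves the fractions $(1-\epsilon)\tau$ and $(1-\epsilon)\omega$.*

PROOF. Compute the forest flow and weights of Lemma 4.2, and let $M=\lceil|V|/\epsilon\rceil$. A *rounded star* centered at $v$ has flows $x_{uv}=\min(b_u,k_ub_v/M)$, where the $k_u$ are non-negative integers with sum at most $M+|V|$. Every star is dominated by a rounded star on the same nodes. Every rounded star becomes a star when divided by $1+\epsilon$.

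The procedure of Lemma 4.3 applies unchanged to rounded stars, and its cover certifies that its packing is optimal. A star with top $v$ is centered at $v$ or at a child of $v$. For each center, the required maximization is a knapsack dynamic program over $\sum_uk_u$.

We can therefore optimize any linear function over the polygon spanned by the points $\big(\sum_ex_e,\sum_{uv}(w_u+w_v)x_{uv}\big)$ of rounded packings. By the preceding proof, this polygon contains a point that dominates $(\tau\mathcal T(f),\omega\mathcal W(f))$. The equivalence of optimization and separation, with the algorithmic Carathéodory theorem [10, Chapter 6], finds such a point as a mixture of at most three packings. Two of them suffice, as above. Divide their flows by $1+\epsilon$ and apply Lemma 4.2. □

Theorem 4.6 rounds a given equilibrium. It does not search for the best visibility graph. For identical curves, that search can be avoided under the conditions below.

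### 4.4 Identical Curves

We now suppose that $H_i=H$ and $F_j=F$ for all types. Call $(H,F)$ *regular* if $1/H$ and $1/F$ are convex functions with values in $[1,\infty]$. Log-concave densities have log-concave $H$ and $F$ [2], so they are regular.

THEOREM 4.7. *Suppose that the curves on each side are identical.*

1. *For every equilibrium, a single pooling preserves an $\alpha$ fraction of both its throughput and its welfare.*
2. *From $G$ and the rational masses alone, in time polynomial in the input size and $1/\epsilon$, we can compute a pooling with the following property. For every $(H,F)$, its welfare is at least $(1-\epsilon)\alpha$ times that of every equilibrium of every visibility graph. For every regular $(H,F)$, the same holds for throughput.*

*For neither objective can $\alpha$ be increased, even for uniform distributions.*

PROOF. In each tree of Lemma 4.2 the price is constant, so $w_u+w_v$ is the same on all its edges. Apply Lemmas 4.3 and 4.4 to each tree with $c=1$. This proves the first part. Tightness is shown in Section 5.1.

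For the second part, we construct an equilibrium of $G$ itself and show that it is optimal.

**An Oblivious Equilibrium.**

Delete isolated types. Using maximum flow computations [9], choose a non-empty set $D\subseteq\mathcal D$ that maximizes $t=d(D)/s(N(D))$, where $N(D)$ is its neighborhood. By the weighted form of Hall's theorem, the *block* $D\cup N(D)$ has a flow with total $d_i$ at each $i\in D$ and total $ts_j$ at each $j\in N(D)$.

Remove the block and repeat. By maximality of $t$, no demand type becomes isolated, and later ratios are no larger. No remaining supply type loses a neighbor. So the blocks partition the types. If $t(v)$ denotes the ratio of the block of $v$, then

$$t(i)\le t(j)\quad\text{for every edge from }i\in\mathcal D\text{ to }j\in\mathcal S. \tag{9}$$

Give a block of ratio $t$ the least price $p$ with $tH(p)=F(p)$, and multiply its flow by $H(p)$. This price is non-decreasing in $t$, so by (9) we obtain an equilibrium $f$ of $G$.

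The curves affect the flow in each block only through a scale factor. We can therefore cancel cycles and compute the best rounded packing for $c=1$ without knowing them. As in the first part, the resulting pooling preserves a $(1-\epsilon)\alpha$ fraction of both $\mathcal T(f)$ and $\mathcal W(f)$.

**Optimality of the Equilibrium.**

Let $O(d,s)$ be the objective value of one pool with demand mass $d$ and supply mass $s$. It is non-negative, non-decreasing and homogeneous of degree one. We check that it is concave.

For welfare, $O(d,s)=\inf_p\big(d\int_p^\infty H+s\int_0^pF\big)$ is an infimum of linear functions. For throughput, $O(d,s)\ge1$ holds exactly when $d\ge1/H(p)$ and $s\ge1/F(p)$ for some $p$. Under regularity this set of pairs is convex, which makes $O$ superadditive and hence concave.

For each ratio $t$, choose a supergradient $(\mu_t,\nu_t)\ge0$ of $O$ at $(t,1)$. Then $O(d,s)\le\mu_td+\nu_ts$, with equality when $d=ts$. By concavity, $\mu_t$ is non-increasing in $t$. So (9) gives, for every edge $ij$ of $G$,

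$$O(d,s)\le\mu_{t(j)}d+\nu_{t(j)}s\le\mu_{t(i)}d+\nu_{t(j)}s .$$

Take any equilibrium $f'$ of any visibility graph. Divide the mass of each trading type among its edges in proportion to $f'$. The two masses on an edge clear at the price of that edge, so the objective value of $f'$ is the sum of $O$ over the edges. This is at most $\sum_i\mu_{t(i)}d_i+\sum_j\nu_{t(j)}s_j$, which is the objective value of $f$. □

Since $1/\alpha=(5+4\sqrt2)/7<1.523$, Theorem 4.7 gives a $1.523$ approximation to the optimal pooling for both objectives when the curves are identical and regular.

## 5. TIGHT EXAMPLES

We now prove necessity in Theorem 4.1. Both constructions are forests, so a pool with two types on one side has at most one type on the other. In both, the benchmark is full visibility at price $1/2$, where every agent trades.

### 5.1 Throughput

Take integers $0<M<N$, and put $y=M/N$. The market has:

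- $M$ *large* supply types of mass $1$;
- $N$ demand types of mass $(1+y)/2$;
- for each demand type, a *small* supply type of mass $(1-y)/2$ adjacent to it alone.

Join the $k$-th large type to the $l$-th demand type when the intervals $[k-1,k]$ and $[(l-1)y,ly]$ overlap in positive length. Read from left to right, each new overlap involves a new node, so the graph is a forest. Values are uniform on $[1-\eta,1]$ and costs are uniform on $[0,\eta]$, where $0<\eta<1/2$.

Send the length of each overlap along its edge, and let each small type sell its whole mass. This is an equilibrium with throughput $N(1+y)/2$.

Now assign $\delta=y$ to each large type, $\delta=(1-y)/2$ to each demand type, and $\delta=0$ to each small type. Every pool $\mathcal P$ that trades satisfies $\mathcal T(\mathcal P)\le\delta(\mathcal P)$:

- If it has no large type, then it consists of a small type and its demand type. Its throughput is $(1-y)/2$.
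- If it has a large type and exactly one demand type, its throughput is at most $(1+y)/2=y+(1-y)/2$.
- If it has a large type and at least two demand types, it has no other supply. Its throughput is at most $1=y+2\cdot(1-y)/2$.

Every pooling thus has throughput at most $Ny^2+N(1-y)/2$, so

$$\tau\le\frac{2y^2-y+1}{1+y}.$$

Letting $y\to\sqrt2-1$ gives $\tau\le4\sqrt2-5$.

The curves in this market are identical. Every trade creates surplus at most $1$, and the benchmark averages $1-\eta$ per trade. Letting $\eta\to0$ gives the same bound for welfare, which completes the proof of Theorem 4.7.

### 5.2 Welfare and the Trade-off

We enlarge the market of Section 2. Let $N\ge3$, $\eta=1/N$ and $Q\ge1$. The market has:

- $N$ supply types of mass $1+\eta$, with costs uniform on $[0,\eta]$;
- one flexible demand type of mass $N$, adjacent to all of them, with values uniform on $[1,1+\eta]$;
- for each supply type, a specialized demand type of mass $\eta$ adjacent to it alone, with values uniform on $[Q,Q+\eta]$.

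The benchmark has throughput $N+1$ and welfare $N+Q$.

Suppose that a pooling places $j$ supply types with the flexible type. If $j\ge2$, their specialized buyers cannot trade. So in all cases at most $N-j+1$ specialized types trade, and the pooling has

$$\mathcal T\le j(1+\eta)+1,\qquad\mathcal W\le j(1+\eta)^2+(N-j+1)\,\eta\,(Q+\eta).$$

For $Q=N$, every pooling has welfare at most $N+O(1)$, against a benchmark of $2N$. Hence $\omega\le1/2$.

For $Q=N^2$, the throughput fraction is at most $j/N+O(1/N)$, and the welfare fraction is at most $1-j/N+O(1/N)$. Their sum is at most $1+O(1/N)$ for every pooling, and so for every lottery. Hence $\tau+\omega\le1$. This completes the proof of Theorem 4.1. □

## 6. CONCLUSION

We have determined exactly what lotteries over pools can preserve from an arbitrary visibility graph. Three questions remain open:

- *A single pooling:* Without lotteries, a throughput guarantee above $1/2$ excludes every positive welfare guarantee. What is the exact region below $1/2$?
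- *Similar curves:* The region is a square for identical curves and a pentagon in general. How does it change as the surplus per trade is allowed to vary across types?
- *Structured compatibility:* Our tight examples are forests, in which all pools are stars. How much better can pools do on denser graphs, such as those that arise from geographic proximity?
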